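# A Short Convergence Proof for Variance Constrained Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Tamar, Di Castro and Mannor (2012) proposed a two time-scale policy gradient algorithm for maximizing the expected return under a variance constraint. Their main theorem states that the gradient of the penalized objective tends to zero almost surely. We give a short proof based on a single almost supermartingale, which compares the running estimates of the mean and variance with their true values at a lagged copy of the policy parameter. The proof uses the original step size conditions, and needs no differential equations, no bound on the iterates, and no assumption on the set of local optima. It does use a moment condition on the simulation noise, which the original statement omits. We show that the statement is false without some such condition.

## 1. Introduction

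Policy gradient methods in Reinforcement Learning improve a parameterized policy using simulated episodes. If the objective is the expected return, one episode provides an unbiased gradient estimate. If the objective also involves the variance of the return, its gradient depends nonlinearly on unknown expectations. Tamar et al. (2012) therefore estimate the mean and variance with a large step size $\alpha_k$, and update the policy with a smaller step size $\beta_k$. Their Theorem 4.3 asserts that the gradient of the objective vanishes along the iterates.

Their proof is a sketch that appeals to the two time-scale ordinary differential equation (ODE) theory of Borkar (1997) and Leslie & Collins (2003). This remains the usual route for risk sensitive algorithms (Prashanth & Fu, 2018). It places the work inside a general approximation theorem, and that theorem presupposes bounded iterates. Liu et al. (2018) avoid the ODE, but for a different algorithm and a linear penalty.

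Martingale proofs are known for related schemes. The closest is by Wang et al. (2017), who treat compositional gradient descent with coupled supermartingales and an excursion argument. They require $\sum_k\beta_k^2/\alpha_k<\infty$, which excludes admissible choices such as $\alpha_k=k^{-0.6}$, $\beta_k=k^{-0.7}$. Chen et al. (2021) obtain sharper bounds in expectation by adding the squared tracking error to the objective and cancelling the squared mean update between the two. They use a Lipschitz derivative of the tracked function, which is not assumed for the variance here. Vidyasagar (2026) proves almost sure convergence with $\beta_k/\alpha_k\to0$, for systems with a globally exponentially stable equilibrium. For contractive maps, Chandak (2025) avoids smoothness by measuring the tracking error at an auxiliary iterate. That iterate is formed by subtracting an averaged noise sequence, which goes back to Bravo & Cominetti (2024).

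In this work we borrow the form of the potential from Chen et al. and the idea of an auxiliary iterate from Chandak. Our auxiliary iterate is the policy parameter, averaged *at the same rate as the two estimates*. With this choice all the errors form one vector that contracts at one rate, so the two time scales are handled by a single inequality. That inequality also controls the mean update, which lets the Cauchy–Schwarz inequality replace the excursion arguments of Bertsekas & Tsitsiklis (2000) and Wang et al. The only results quoted in the proof are two forms of the martingale convergence theorem.

## 2. Framework and Background

This section recalls the algorithm and its assumptions, and explains two corrections that the original statement requires.

### 2.1. Definitions and Framework

Consider a Markov decision process with $n$ states, finitely many actions, transition probabilities $P_u(y|x)$ and rewards $r(x)$. The policy $\mu_\theta(u|x)$ is differentiable in $\theta\in\mathbb R^K$. Fix a state $x^*$ and let $\tau\triangleq\min\{t>0:x_t=x^*\}$. An episode starts at $x^*$ and ends at time $\tau$. Its return and score are

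$$B\triangleq\sum_{t<\tau}r(x_t),\qquad z\triangleq\sum_{t<\tau}\nabla\log\mu_\theta(u_t|x_t).$$

Let $J(\theta)\triangleq\mathbb E_\theta B$, $M(\theta)\triangleq\mathbb E_\theta B^2$ and $V\triangleq M-J^2$. The objective is

$$f\triangleq J-\lambda g(V-b),$$

where $\lambda,b>0$ and the penalty $g$ has a locally Lipschitz derivative, as does the standard choice $g(v)=\max(0,v)^2$. We write $h(v)\triangleq\lambda g'(v-b)$, and $|\cdot|$ for the Euclidean norm.

**Assumption 2.1.** Every policy $\mu_\theta$ induces an irreducible Markov chain.

**Assumption 2.2.** The functions $J$ and $V$ are bounded.

**Assumption 2.3.** The gradient $\nabla f$ is Lipschitz.

These follow from Assumptions 2.1, 2.2 and 4.1 of Tamar et al., respectively.

At iteration $k$ the algorithm simulates an episode under $\mu_{\theta_k}$, observes its return $R_k$ and score $z_k$, and sets

$$
\begin{aligned}
\tilde J_{k+1}&=\tilde J_k+\alpha_k(R_k-\tilde J_k),\\
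\tilde V_{k+1}&=\tilde V_k+\alpha_k(R_k^2-\tilde J_k^2-\tilde V_k),\\
\theta_{k+1}&=\theta_k+\beta_kH_k,\qquad H_k\triangleq\big(R_k-h(\tilde V_k)(R_k^2-2\tilde J_kR_k)\big)z_k.
\end{aligned}\tag{1}
$$

Equation (13) of Tamar et al. has $2\tilde J_k$ in place of $2\tilde J_kR_k$. This is a misprint: the factor $R_k$ appears both in the estimator from which they derive (13) and in their companion update (14). The step sizes are positive and satisfy

$$\sum_k\alpha_k=\sum_k\beta_k=\infty,\qquad\sum_k(\alpha_k^2+\beta_k^2)<\infty,\qquad\beta_k/\alpha_k\to0.\tag{2}$$

Let $\mathcal F_k$ be the history before episode $k$, and let $\mathbb E_k$ denote expectation given $\mathcal F_k$. We use two standard facts, each obtained from Doob's convergence theorem by stopping.

**(M1)** (Robbins & Siegmund, 1971.) Let $W_k,D_k,Z_k$ be finite, nonnegative and $\mathcal F_k$-measurable, with $\mathbb E_kW_{k+1}\le W_k-D_k+Z_k$. Then $\sum_kD_k<\infty$ almost surely on the event $\{\sum_kZ_k<\infty\}$.

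**(M2)** Let $\xi_k$ be $\mathcal F_{k+1}$-measurable vectors with $\mathbb E_k|\xi_k|^2<\infty$ and $\mathbb E_k\xi_k=0$. Then $\sum_k\xi_k$ converges almost surely on the event $\{\sum_k\mathbb E_k|\xi_k|^2<\infty\}$.

### 2.2. The Challenge of Unbounded Noise

The original assumptions do not limit the size of the score. The following example shows that some limit is needed. It plays no role in the convergence proof.

Take two states $x^*,y$, both with reward 1, and four actions $(a,s)\in\{\pm1\}^2$. From $x^*$ the chain moves to $y$ with probability $1/2+a/4$, and otherwise stays. At $y$ the policy is uniform and the chain returns to $x^*$. The chain is ergodic under every policy, and $B\in\{1,2\}$.

Let $\psi(\theta)=\sin(2\pi\theta)/(2\pi)$ and $N_i=(|i|+3)!$. Using disjoint bumps, choose smooth $\phi,\chi:\mathbb R\to[-\frac14,\frac14]$ such that at every integer $i$,

$$\phi(i)=0,\qquad\phi'(i)=N_i,\qquad\chi(i)=1/N_i,\qquad\chi'(i)=0.$$

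Define $\mu_\theta(a,s|x^*)=\frac14\big(1+a\psi(\theta)+s\phi(\theta)+as\chi(\theta)\big)$, and take $b=4$ with the standard penalty. Then $f=J=3/2+\psi/4$ for every $\lambda$, so all the assumptions of Tamar et al. hold. At $\theta=i$ the score is $(a+sN_i)/(1+as/N_i)=sN_i$.

Start (1) from zero, with $\alpha_k=(k+1)^{-2/3}$ and $\beta_k=(k+1)^{-1}$. Since $\tilde V_k\le4$, the penalty term always vanishes, so the misprint is immaterial. If $\theta_k$ is an integer $i$ with $|i|\ge k$, the next step has integer length $R_kN_i/(k+1)>2|i|$. Hence $\theta_{k+1}$ is an integer with $|\theta_{k+1}|\ge k+1$. By induction, $f'(\theta_k)=1/4$ for all $k$ on every run.

We therefore make the noise condition explicit. The second moments of the simulated quantities $B^2$, $Bz$ and $B^2z$ add up to

$$\sigma(\theta)\triangleq\mathbb E_\theta\big[B^4+(B^2+B^4)|z|^2\big].$$

**Assumption 2.4.** At least one of the following holds:

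(a) $\sigma$ is bounded;

(b) $\sigma$ is bounded on bounded sets, and $\sup_k|\theta_k|<\infty$ almost surely.

Case (b) is the setting of the ODE method (Borkar, 2008, Chapter 6), on which the original sketch implicitly relies. Case (a) also allows the iterates to diverge, as they may when a softmax policy approaches a deterministic one.

## 3. Formulae for the Gradients

For completeness, we derive the classical likelihood ratio formulae (Glynn, 1990; Williams, 1992).

Irreducibility gives $\max_x\Pr(\tau>n\mid x_0=x)<1$, and this quantity is continuous in the policy. By the Markov property, for any compact set of policies with irreducible chains there are $C$ and $\rho\in(0,1)$ such that

$$\Pr(\tau\ge t\mid x_0=x)\le C\rho^t\quad\text{for all }x,t.\tag{3}$$

At each $\theta$, both $|B|$ and $|z|$ are at most a constant times $\tau$, so $\sigma(\theta)$ is finite. For the same reason, $\sigma$ is bounded on bounded sets if $\mu_\theta$ is positive and continuously differentiable. Assumption 2.4(a) holds if every stationary policy induces an irreducible chain and $\nabla\log\mu_\theta$ is bounded, as it is for linear softmax policies.

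**Lemma 3.1.** *We have $\nabla J=\mathbb E_\theta[Bz]$ and $\nabla M=\mathbb E_\theta[B^2z]$.*

*Proof.* An episode $\omega$ of length $t$ has probability $p_\theta(\omega)=\prod_{s<t}\mu_\theta(u_s|x_s)P_{u_s}(x_{s+1}|x_s)$. Thus $\nabla p_\theta=p_\theta z$ where $p_\theta>0$. Where $p_\theta=0$ the gradient vanishes, since this is a minimum. It remains to justify termwise differentiation of $\sum_t\sum_{|\omega|=t}B(\omega)^ip_\theta(\omega)$ for $i=1,2$.

Fix $\theta$ and let $|\theta'-\theta|\le1$. Replace $\theta$ by $\theta'$ one factor at a time, and apply (3) to the parts of the episode before and after that factor. This gives

$$\sum_{|\omega|=t}|p_{\theta'}(\omega)-p_\theta(\omega)|\le C_\theta\,t\rho^t|\theta'-\theta|.$$

The difference quotients of the $t$-th term are therefore $O(t^3\rho^t)$, and dominated convergence applies. □

Write $J_k$, $V_k$, $f_k$, $\nabla f_k$, and so on for values at $\theta_k$, and let $d_k\triangleq\mathbb E_kH_k$ be the mean update. The chain rule and Lemma 3.1 give

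$$
\begin{aligned}
\nabla f_k&=\nabla J_k-h(V_k)\,(\nabla M_k-2J_k\nabla J_k),\\
d_k&=\nabla J_k-h(\tilde V_k)\,(\nabla M_k-2\tilde J_k\nabla J_k).
\end{aligned}\tag{4}
$$

## 4. Convergence of the Simulation Based Algorithm

We now state and prove the main result.

**Theorem 4.1.** *Under Assumptions 2.1–2.4 and the step size conditions (2), algorithm (1) satisfies, almost surely,*

$$\lim_{k\to\infty}\nabla f(\theta_k)=0.$$

*Proof.* Discarding finitely many iterations, assume $\alpha_k\le1$. In case (a) of Assumption 2.4 let $\Theta=\mathbb R^K$. In case (b) let $\Theta$ be a ball about the origin of arbitrary integer radius. It suffices to argue almost surely on the event that all $\theta_k$ lie in $\Theta$.

By Lemma 3.1, the gradients $\nabla J$, $\nabla M$ and $\nabla V=\nabla M-2J\nabla J$ are bounded on $\Theta$. Fix a deterministic $L\ge1$ such that $|J|\le L$, the gradient $\nabla f$ is $L$-Lipschitz, and $J,V$ are $L$-Lipschitz on $\Theta$. Below, the constants in $O(\cdot)$ and the meaning of "large $k$" may depend on the sample path.

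**Step 1: the estimates are bounded.** Each estimate obeys a recursion $q_{k+1}=(1-\alpha_k)q_k+\alpha_kQ_k$, where $Q_k$ has bounded conditional variance. By (M2), the tails $T_k\triangleq\sum_{j\ge k}\alpha_j(Q_j-\mathbb E_jQ_j)$ exist and tend to zero. Moreover,

$$q_{k+1}+T_{k+1}=(1-\alpha_k)(q_k+T_k)+\alpha_k(\mathbb E_kQ_k+T_k).$$

Since $\sum_k\alpha_k=\infty$, it follows that $\limsup|q_k|\le\limsup|\mathbb E_kQ_k|$.

Taking $Q_k=R_k$ gives $|\tilde J_k|\le2L$ for large $k$. Taking $Q_k=R_k^2-\tilde J_k^2$ then gives $\tilde V_k=O(1)$. As $h$ is locally Lipschitz, (1) and (4) yield

$$\mathbb E_k|H_k|^2=O(1),\qquad|d_k-\nabla f_k|=O\big(|\tilde J_k-J_k|+|\tilde V_k-V_k|\big).\tag{5}$$

**Step 2: the error contracts.** Define the lagged parameter by

$$\bar\theta_0=\theta_0,\qquad\bar\theta_{k+1}=\bar\theta_k+\alpha_k(\theta_k-\bar\theta_k).$$

It stays in $\Theta$ by convexity. The point of this definition is that $\bar\theta_{k+1}$ is $\mathcal F_k$-measurable. With $\varepsilon=1/(20L)$, let

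$$e_k\triangleq\Big(\theta_k-\bar\theta_k,\ \ \varepsilon\big(\tilde J_k-J(\bar\theta_k)\big),\ \ \varepsilon^2\big(\tilde V_k-V(\bar\theta_k)\big)\Big).$$

By the triangle inequality,

$$|\tilde J_k-J_k|\le(L+\varepsilon^{-1})|e_k|,\qquad|\tilde V_k-V_k|\le(L+\varepsilon^{-2})|e_k|.\tag{6}$$

Substituting $\mathbb E_kR_k=J_k$ and $\mathbb E_kR_k^2=V_k+J_k^2$ into (1) gives

$$\mathbb E_ke_{k+1}=(1-\alpha_k)e_k+\beta_k(d_k,0,0)+\alpha_k\Big(0,\ \varepsilon\delta_k^J,\ \varepsilon^2\big(\delta_k^V+J_k^2-\tilde J_k^2\big)\Big),\tag{7}$$

where for $F\in\{J,V\}$,

$$\delta_k^F\triangleq F(\theta_k)-F(\bar\theta_k)-\frac{F(\bar\theta_{k+1})-F(\bar\theta_k)}{\alpha_k},\qquad|\delta_k^F|\le2L|\theta_k-\bar\theta_k|\le2L|e_k|.$$

For large $k$ we have $|J_k+\tilde J_k|\le3L$. By (6), the last vector in (7) then has norm at most

$$\big(2L\varepsilon+2L\varepsilon^2+3L\varepsilon^2(L+\varepsilon^{-1})\big)|e_k|\le10L\varepsilon|e_k|=\tfrac12|e_k|.$$

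Hence $|\mathbb E_ke_{k+1}|\le(1-\alpha_k/2)|e_k|+\beta_k|d_k|$. Square this using convexity, with weights $1-\alpha_k/2$ and $\alpha_k/2$. Then add the conditional variance of $e_{k+1}$, which equals that of $(\beta_kH_k,\varepsilon\alpha_kR_k,\varepsilon^2\alpha_kR_k^2)$ and is $O(\alpha_k^2)$. For large $k$ we obtain

$$\mathbb E_k|e_{k+1}|^2\le\Big(1-\frac{\alpha_k}2\Big)|e_k|^2+\frac{2\beta_k^2}{\alpha_k}|d_k|^2+O(\alpha_k^2).\tag{8}$$

**Step 3: an almost supermartingale.** Since $\nabla f$ is $L$-Lipschitz,

$$
\begin{aligned}
2(\mathbb E_kf_{k+1}-f_k)&\ge2\beta_k\langle\nabla f_k,d_k\rangle-L\beta_k^2\,\mathbb E_k|H_k|^2\\
&=\beta_k\big(|\nabla f_k|^2+|d_k|^2-|d_k-\nabla f_k|^2\big)-O(\beta_k^2).
\end{aligned}\tag{9}
$$

By (5) and (6), $|d_k-\nabla f_k|=O(|e_k|)$. Assumption 2.2 makes $f$ bounded, so we may define

$$W_k\triangleq2(\sup f-f_k)+|e_k|^2\ge0.$$

Subtracting (9) from (8) gives, for large $k$,

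$$\mathbb E_kW_{k+1}\le W_k-\beta_k|\nabla f_k|^2-\beta_k\Big(1-\frac{2\beta_k}{\alpha_k}\Big)|d_k|^2-\Big(\frac{\alpha_k}2-O(\beta_k)\Big)|e_k|^2+O(\alpha_k^2).$$

Let $D_k\triangleq\frac12\beta_k(|\nabla f_k|^2+|d_k|^2)$ and $Z_k\triangleq\max(0,\mathbb E_kW_{k+1}-W_k+D_k)$. Both are finite and $\mathcal F_k$-measurable for every $k$. Because $\beta_k/\alpha_k\to0$, the last display shows that $Z_k=O(\alpha_k^2)$. By (M1), $\sum_kD_k<\infty$, and so

$$S_k\triangleq\sum_{j\ge k}\beta_j\big(|\nabla f_j|^2+|d_j|^2\big)\longrightarrow0.$$

**Step 4: from the series to the limit.** Given $k$, let $m\ge k$ be the first index with $\sum_{j=k}^m\beta_j\ge1$. Some $i\in\{k,\dots,m\}$ then has $|\nabla f_i|^2\le S_k$. Since $\sum_{j=k}^{i-1}\beta_j<1$, the Cauchy–Schwarz inequality gives $\sum_{j=k}^{i-1}\beta_j|d_j|\le\sqrt{S_k}$. Therefore

$$|\nabla f_k|\le|\nabla f_i|+L|\theta_i-\theta_k|\le(1+L)\sqrt{S_k}+L\,\Big|\sum_{j=k}^{i-1}\beta_j(H_j-d_j)\Big|.$$

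The series $\sum_j\beta_j(H_j-d_j)$ converges by (5) and (M2), so the right side tends to zero. □

The use of noise tails in Step 1, and of windows of fixed total step size in Step 4, is classical in stochastic approximation (see, e.g., Kushner & Clark, 1978).

Outside their formal statement, Tamar et al. also speak of convergence to a locally optimal point. This must be read as a stationary point, since a run started where all the gradients $\nabla\mu_\theta(u|x)$ vanish never moves, whether or not that point is optimal. With this reading, the claim follows for bounded runs.

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that $f$ has countably many stationary points. Then $\theta_k$ converges to one of them almost surely on the event $\{\sup_k|\theta_k|<\infty\}$.*

*Proof.* By (5) and (M2), $\theta_{k+1}-\theta_k=\beta_kd_k+\beta_k(H_k-d_k)\to0$. The limit points of a bounded sequence with vanishing increments form a nonempty connected set. By Theorem 4.1 this set is countable, so it is a single point. □

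## 5. Conclusion

We proved the convergence theorem of Tamar et al. (2012) under its original step size conditions, after correcting a misprint and stating a noise condition that cannot simply be dropped. The estimation error, measured at a lagged parameter, contracts at rate $\alpha_k$. The mean policy update disturbs its square by $2\beta_k^2|d_k|^2/\alpha_k$, and the ascent in the objective pays for this once $\beta_k/\alpha_k$ is small.

Two questions are left for further work. The first concerns the Sharpe Ratio update of Tamar et al., which lies outside their formal theorem. It divides by $\sqrt{\tilde V_k}$ although $\tilde V_k$ can be negative, so it needs a safeguard before it can be analyzed. The second is to find conditions on the policy class under which the limit in Corollary 4.2 is a local maximum.
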